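\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\what}{\widehat}
\newcommand{\Loss}{\mathcal{L}_\infty}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title{A short derivation of the optimal shrinker for operator norm loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Leeb's theorem on the optimal singular value shrinker for operator norm loss in the spiked model. Applying the error matrix to one vector and completing a square gives both a lower bound on the loss and the formula for the shrinker. For that shrinker, adding and subtracting one term per component exhibits the limiting singular values of the error, and shows that the bound is attained. The argument covers all ranks, aspect ratios and signal strengths, and needs neither calculus nor a reduction to $2$-by-$2$ blocks.
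\end{abstract}

\section{Introduction}

Suppose a matrix $\X$ of low rank is observed with additive Gaussian noise, as $\Y = \X + \G$. A \emph{singular value shrinker} estimates $\X$ by giving new weights to the leading terms in the singular value decomposition of $\Y$. For Frobenius loss, the asymptotically best weights are derived in \cite{shabalin}, \cite{nadakuditi}, \cite{gavish}.

Gavish and Donoho \cite{gavish} reduce the problem for many other losses to an optimization over $2$-by-$2$ matrices, as Donoho, Gavish and Johnstone \cite{donoho} do for covariance estimation. Leeb \cite{leeb} solved this optimization for the operator norm, and showed that the rule proposed in \cite{gavish} is optimal only at aspect ratio one. His proof differentiates an explicit formula for the norm of a $2$-by-$2$ matrix. It is the only proof known to us; later work such as \cite{su} quotes the result from there.

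In this paper we prove Leeb's main theorem \cite[Theorem 3.1]{leeb} from two elementary identities, \eqref{eq-square} and \eqref{eq-split} below. The only outside input is the standard description of the singular values and vectors of $\Y$. That description is also the starting point of \cite{leeb}, and it supplies the quantities in which the theorem is stated.

Section \ref{sec-prelim} sets up the model and recalls its asymptotics. Section \ref{sec-shrinkage} states the theorem and compares the two arguments. The proof is in Section \ref{sec-proofs}, and Section \ref{sec-conclusion} concludes.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Model and estimation problem}

We use the model and notation of \cite{leeb}. Fix $r \ge 1$ and $t_1 > \dots > t_r > 0$, and let $p, n \to \infty$ with $p/n \to \gamma < \infty$. The data is the $p$-by-$n$ matrix
\begin{align}
\label{eq-model}
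\Y = \X + \G, \qquad \X = \sum_{k=1}^r t_k \bu_k \bv_k^T,
\end{align}
where $(\bu_k)$ and $(\bv_k)$ are orthonormal families depending on $n$, and the entries of $\G$ are independent $N(0,1/n)$ variables. Let $\hat\bu_k$, $\hat\bv_k$ be the pair of singular vectors belonging to the $k$th largest singular value of $\Y$. Each $\q \in \R^r$ defines an estimator and its asymptotic loss:
\begin{align}
\label{eq-loss}
\what\X^{\q} = \sum_{k=1}^r q_k \hat\bu_k \hat\bv_k^T,
\qquad
\Loss(\q) = \lim_{n \to \infty} \|\X - \what\X^{\q}\|_{\op}.
\end{align}
We will prove that this limit exists almost surely. The problem is to minimize it over $\q$.

\subsection{Asymptotics of the spiked model}

Writing $x_+ = \max\{x,0\}$, define the cosines
\begin{align}
\label{eq-cosines}
c_k = \sqrt{\frac{(t_k^4 - \gamma)_+}{t_k^2(t_k^2 + \gamma)}},
\qquad
\tilde c_k = \sqrt{\frac{(t_k^4 - \gamma)_+}{t_k^2(t_k^2 + 1)}},
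\end{align}
and the sines $s_k = \sqrt{1 - c_k^2}$ and $\tilde s_k = \sqrt{1 - \tilde c_k^2}$. We fix the joint sign of the pair $\hat\bu_k$, $\hat\bv_k$ by requiring $\la \hat\bu_k, \bu_k \ra \ge 0$; this does not affect $\what\X^{\q}$.

\begin{prop}[\cite{benaych}, \cite{ding}]
\label{prop-spiked}
Almost surely, for all $1 \le j,k \le r$,
\begin{align}
\label{eq-overlaps}
\la \hat\bu_j, \bu_k \ra \to c_k \delta_{jk},
\qquad
\la \hat\bv_j, \bv_k \ra \to \tilde c_k \delta_{jk},
\end{align}
and the $k$th singular value of $\Y$ tends to a limit $\sigma_k$. If $t_k > \gamma^{1/4}$, then $\sigma_k = \sqrt{(t_k^2+1)(1 + \gamma/t_k^2)} > 1 + \sqrt\gamma$. Otherwise $\sigma_k = 1 + \sqrt\gamma$.
\end{prop}

For the singular values, and for \eqref{eq-overlaps} when $t_j > \gamma^{1/4}$, see Theorems 2.8 and 2.9 and Section 3.1 of \cite{benaych}; the last assertion of Theorem 2.9 there shows that the two limiting cosines have the same sign. For $t_j \le \gamma^{1/4}$, \eqref{eq-overlaps} follows from \cite[Theorem 2.3]{ding} and the Borel--Cantelli lemma. These facts are also collected in \cite[Lemmas 1 and 2]{gavish}.

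\section{Optimal shrinkage}
\label{sec-shrinkage}

\subsection{The optimal singular values}

\begin{thm}[Leeb \cite{leeb}]
\label{thm-main}
Almost surely, the limit $\Loss(\q)$ exists for all $\q \in \R^r$, and it is minimized by
\begin{align}
\label{eq-qstar}
q_k^* =
\begin{cases}
t_k \sqrt{\dfrac{t_k^2 + \min\{1,\gamma\}}{t_k^2 + \max\{1,\gamma\}}}, & \text{if } \sigma_k > 1 + \sqrt\gamma, \\[2ex]
0, & \text{otherwise.}
\end{cases}
\end{align}
The minimum is
\begin{align}
\label{eq-minimum}
\Loss(\q^*) = \max_{1 \le k \le r} t_k \sqrt{1 - \min\{c_k^2, \tilde c_k^2\}}
= t_1 \sqrt{1 - \min\{c_1^2, \tilde c_1^2\}}.
\end{align}
Moreover, $q = q_k^*$ minimizes the error $\lim_n \|t_k \bu_k \bv_k^T - q\, \hat\bu_k \hat\bv_k^T\|_{\op}$ of the $k$th component, and it is the only minimizer when $\sigma_k > 1 + \sqrt\gamma$.
\end{thm}

The proof is given in Section \ref{proof-main}.

\begin{rmk}
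The componentwise minimization in the last sentence is how \cite{leeb} singles out $\q^*$; the function $\Loss$ itself can have other minimizers.
\end{rmk}

\begin{rmk}
Since $\|\what\X^{\q} - \what\X^{\q'}\|_{\op} = \max_k |q_k - q_k'|$, any data-dependent weights converging almost surely to $\q^*$ also attain \eqref{eq-minimum}.
\end{rmk}

\subsection{Comparison with the proof from \cite{leeb}}

This subsection explains the idea, and is not needed for the proof. Consider one component with $s, \tilde s > 0$, and omit subscripts. Following \cite{gavish}, Leeb works in the bases obtained by Gram--Schmidt from $(\bu, \hat\bu)$ and $(\bv, \hat\bv)$. There the error is
\[
\begin{pmatrix} t - q c \tilde c & -q c \tilde s \\ -q s \tilde c & -q s \tilde s \end{pmatrix}.
\]
He expresses its squared norm by the quadratic formula, and verifies by a calculation that the derivative vanishes at $q^*$ when $c \ne \tilde c$. The case $c = \tilde c = 0$ is handled separately, and the case $c = \tilde c > 0$ is referred to \cite{donoho}.

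Our observation is that Gram--Schmidt should be run in \emph{opposite orders} on the two sides, on $(\bu, \hat\bu)$ and on $(\hat\bv, \bv)$. The same error then reads
\[
\begin{pmatrix} t \tilde c - q c & t \tilde s \\ -q s & 0 \end{pmatrix}.
\]
Suppose $0 < \tilde c \le c$. The first row has length at least $t \tilde s$, with equality only at $q = t \tilde c / c$. At that value the matrix is antidiagonal and $qs \le t \tilde s$, so its norm is exactly $t \tilde s$.

These two steps can be carried out directly in rank $r$, without choosing bases or dividing by the sines. The proof below therefore also dispenses with the block diagonalization of \cite{gavish}, on which \cite{leeb} relies.

\section{Proofs}
\label{sec-proofs}

\subsection{Proof of Theorem \ref{thm-main}}
\label{proof-main}

We deduce the theorem from a deterministic lemma, which is proved in Section \ref{proof-lemma}.

\begin{lem}
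\label{lem-main}
Let $t_k > 0$ and $0 \le \tilde c_k \le c_k \le 1$ be arbitrary numbers, $1 \le k \le r$, with corresponding sines $s_k$ and $\tilde s_k$. Let $(\bu_k)$, $(\hat\bu_k)$, $(\bv_k)$, $(\hat\bv_k)$ be any four orthonormal families, depending on $n$, that satisfy \eqref{eq-overlaps}. Define $\X$, $\what\X^{\q}$ and $\Loss$ as in \eqref{eq-model} and \eqref{eq-loss}. Put $q_k^* = t_k \tilde c_k / c_k$, with $0/0 = 0$. Then $\Loss(\q)$ exists for every $\q$, and
\begin{align}
\label{eq-lower}
\Loss(\q)^2 &\ge t_k^2 \tilde s_k^2 + c_k^2 (q_k - q_k^*)^2 \qquad (1 \le k \le r), \\
\label{eq-attained}
\Loss(\q^*) &= \max_{1 \le k \le r} t_k \tilde s_k.
\end{align}
In particular $\q^*$ minimizes $\Loss$, and does so uniquely if $r = 1$ and $c_1 > 0$.
\end{lem}

Work on the almost sure event of Proposition \ref{prop-spiked}. If $\gamma \le 1$, then $\tilde c_k \le c_k$ for every $k$, and the lemma applies. If $\gamma > 1$, it applies to the transposed matrices, for which $c_k$ and $\tilde c_k$ change places. Put $m = \min\{1,\gamma\}$ and $M = \max\{1,\gamma\}$. By \eqref{eq-cosines}, the ratio of the smaller cosine to the larger is $\sqrt{(t_k^2 + m)/(t_k^2 + M)}$ when $\sigma_k > 1 + \sqrt\gamma$, and both cosines vanish otherwise. This gives \eqref{eq-qstar} and the first equality in \eqref{eq-minimum}. The second equality holds because, as $\gamma = mM$,
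\[
t_k^2 \big(1 - \min\{c_k^2, \tilde c_k^2\}\big)
= t_k^2 - \frac{(t_k^4 - \gamma)_+}{t_k^2 + M}
= \min\left\{ t_k^2,\; M\, \frac{t_k^2 + m}{t_k^2 + M} \right\}
\]
is a minimum of two nondecreasing functions of $t_k$. The last sentence of the theorem is the lemma applied to the $k$th component alone. \qed

\subsubsection{Proof of Lemma \ref{lem-main}}
\label{proof-lemma}

\emph{Existence of the limit.} If $\A$ and $\B$ each have $2r$ columns, then $\B\A^T\A\B^T$ has the same nonzero eigenvalues as the $2r$-by-$2r$ matrix $(\A^T\A)(\B^T\B)$. Thus
\begin{align}
\label{eq-gram}
\|\A\B^T\|_{\op}^2 = \rho\big( (\A^T\A)(\B^T\B) \big),
\end{align}
where the spectral radius $\rho$ is a continuous function of the entries. We have $\X - \what\X^{\q} = \A\B^T$ for $\A = [\, t_k \bu_k \mid -q_k \hat\bu_k \,]$ and $\B = [\, \bv_k \mid \hat\bv_k \,]$, where each block lists the columns $k = 1, \dots, r$. Both Gram matrices converge by \eqref{eq-overlaps}, so $\Loss(\q)$ exists.

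\medskip
\emph{The lower bound.} By \eqref{eq-overlaps}, $(\X - \what\X^{\q})^T \bu_k$ differs from $t_k \bv_k - q_k c_k \hat\bv_k$ by a vector whose length tends to zero. Hence
\begin{align}
\label{eq-square}
\|(\X - \what\X^{\q})^T \bu_k\|^2
\;\to\; t_k^2 - 2 t_k q_k c_k \tilde c_k + q_k^2 c_k^2
= t_k^2 \tilde s_k^2 + (q_k c_k - t_k \tilde c_k)^2.
\end{align}
Since $\bu_k$ is a unit vector and $t_k \tilde c_k = q_k^* c_k$, this proves \eqref{eq-lower}.

\medskip
\emph{The loss at $\q^*$.} Put $\ba_k = \hat\bu_k - c_k \bu_k$ and $\bb_k = \bv_k - \tilde c_k \hat\bv_k$. Adding and subtracting $t_k \tilde c_k \bu_k \hat\bv_k^T = q_k^* c_k \bu_k \hat\bv_k^T$ gives
\begin{align}
\label{eq-split}
\X - \what\X^{\q^*} = \sum_{k=1}^r \big( t_k \bu_k \bb_k^T - q_k^* \ba_k \hat\bv_k^T \big).
\end{align}
By \eqref{eq-overlaps}, for all $j$ and $k$,
\[
\la \bu_j, \ba_k \ra \to 0, \qquad
\la \ba_j, \ba_k \ra \to s_k^2 \delta_{jk}, \qquad
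\la \hat\bv_j, \bb_k \ra \to 0, \qquad
\la \bb_j, \bb_k \ra \to \tilde s_k^2 \delta_{jk}.
\]
So for $\A = [\, t_k \bu_k \mid -q_k^* \ba_k \,]$ and $\B = [\, \bb_k \mid \hat\bv_k \,]$ both Gram matrices have diagonal limits, and \eqref{eq-gram} gives
\[
\Loss(\q^*) = \max_{1 \le k \le r} \max\{ t_k \tilde s_k,\; q_k^* s_k \}.
\]
As $q_k^* \le t_k$ and $s_k \le \tilde s_k$, this is \eqref{eq-attained}. \qed

\section{Conclusion}
\label{sec-conclusion}

The proof gives Leeb's formula a geometric meaning. For $\gamma \le 1$, the weight $q_k^*$ makes the mixed entry $\bu_k^T (\X - \what\X^{\q}) \hat\bv_k$ of the error vanish in the limit. The error then splits into the asymptotically orthogonal rank-one terms \eqref{eq-split}, and by \eqref{eq-square} no shrinker has a smaller loss than the largest of them. Lemma \ref{lem-main} does not use the values \eqref{eq-cosines}, so it applies to any noise model in which \eqref{eq-overlaps} holds with the two cosines in the same order for every $k$.

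\begin{thebibliography}{9}

\bibitem{benaych}
Florent Benaych-Georges and Raj Rao Nadakuditi.
\newblock The singular values and vectors of low rank perturbations of large rectangular random matrices.
\newblock {\em Journal of Multivariate Analysis}, 111:120--135, 2012. Numbering as in arXiv:1103.2221.

\bibitem{ding}
Xiucai Ding.
\newblock High dimensional deformed rectangular matrices with applications in matrix denoising.
\newblock {\em Bernoulli}, 26(1):387--417, 2020. Numbering as in arXiv:1702.06975.

\bibitem{donoho}
David L. Donoho, Matan Gavish, and Iain M. Johnstone.
\newblock Optimal shrinkage of eigenvalues in the spiked covariance model.
\newblock {\em Annals of Statistics}, 46(4):1742--1778, 2018.

\bibitem{gavish}
Matan Gavish and David L. Donoho.
\newblock Optimal shrinkage of singular values.
\newblock {\em IEEE Transactions on Information Theory}, 63(4):2137--2152, 2017. Numbering as in arXiv:1405.7511.

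\bibitem{leeb}
William Leeb.
\newblock Optimal singular value shrinkage for operator norm loss.
\newblock arXiv:2005.11807, 2020.

\bibitem{nadakuditi}
Raj Rao Nadakuditi.
\newblock OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage.
\newblock {\em IEEE Transactions on Information Theory}, 60(5):3002--3018, 2014.

\bibitem{shabalin}
Andrey A. Shabalin and Andrew B. Nobel.
\newblock Reconstruction of a low-rank matrix in the presence of Gaussian noise.
\newblock {\em Journal of Multivariate Analysis}, 118:67--76, 2013.

\bibitem{su}
Pei-Chun Su and Hau-Tieng Wu.
\newblock Data-driven optimal shrinkage of singular values under high-dimensional noise with separable covariance structure.
\newblock arXiv:2207.03466, 2022.

\end{thebibliography}

\end{document}
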